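# The Optimal Coverage Exponent of Offline Reinforcement Learning for POMDPs with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2022) bound the regret of offline learning in undercomplete partially observable Markov decision processes (POMDPs) by a multiple of $C/\sqrt N$, where $N$ is the number of episodes and $C$ is the latent-state coverage coefficient. With observed states, the dependence is $\sqrt C$. We find the optimal dependence for finite POMDPs in which an observation identifies the state with error probability at most $\eta<1/2$, and the behavior policy plays every action with probability at least $\rho$. For horizons $H\ge2+2\log_2C$, the minimax regret is $\min\{1,\sqrt{C^\kappa/N}\}$, where

$$\kappa=\min\left\{2,\ \frac12+\frac{\operatorname{arccosh}\big(1/(2\rho\sqrt{\eta(1-\eta)})\big)}{\log((1-\eta)/\eta)}\right\}.$$

This holds up to logarithms and factors polynomial in $H$, $1/\rho$, $1/(1-2\eta)$ and the sizes of the spaces. The exponent grows continuously from 1 and reaches 2 at a noise level strictly below $1/2$. From that level on, the power of $C$ in the bound of Guo et al. is optimal. Below it, the power can be improved, but not by a method that cuts episodes into windows of bounded length, as theirs does. For general finite undercomplete POMDPs, we give upper and lower bounds on the exponent.

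## 1. Introduction

Offline reinforcement learning (RL) looks for a good policy in data collected by another policy. Its difficulty depends on how often the data visit the states that matter. Suppose the optimal policy visits no state more than $C$ times as often as the behavior policy does. In a Markov decision process (MDP) with adequate coverage of actions, the number of episodes needed is proportional to $C$ (Rashidinejad et al., 2021; Li et al., 2022).

Guo et al. (2022) showed that the same condition is useful when the states are hidden. They assume undercompleteness, meaning that the emission kernel has a left inverse of norm at most $\gamma$, and they use the previous observation as an instrumental variable. Their regret bound is linear in $C$, so their sample size is proportional to $C^2$. This remains so when the sensor is almost perfect.

There is a reason to expect such a loss. A state of probability $1/C$ is much rarer than a sensor error, so almost every report of that state is a false alarm. A long run of consistent reports is more convincing, but it may require a run of actions that the behavior policy seldom plays. This raises the following question.

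*Which power of the coverage coefficient does a noisy sensor force on an offline learner?*

We show that the answer is the exponent $\kappa$ in the abstract. For a uniform behavior policy on two actions, it takes the following values.

| sensor error $\eta$ | $\to0$ | 0.01 | 0.1 | 0.2 | $\ge(1-1/\sqrt5)/2\approx0.276$ |
|---|---|---|---|---|---|
| episodes needed | $C$ | $C^{1.15}$ | $C^{1.35}$ | $C^{1.63}$ | $C^2$ |

The lower bound uses two states, two observations and two actions. The matching upper bound allows any finite number of states, arbitrary dynamics and history-dependent policies. Its main ingredient is an inequality comparing every such POMDP with the two-state example. We also prove that a learner restricted to windows of bounded length needs order $C^2$ episodes for every fixed $\eta>0$. To our knowledge, neither the exponent nor the threshold was known.

We set up the problem in §2 and describe the algorithm and the hard instance in §3. The results are stated in §4 and proved in §5, with the supporting proofs in the appendix.

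### 1.1. Related Work

**POMDPs.** Jin et al. (2020) and Liu et al. (2022) learn undercomplete POMDPs online, and Chen et al. (2023) prove online lower bounds. No coverage coefficient arises there. Golowich et al. (2022) show that informative observations make the filter forget a wrong prior. We also track the accumulation of evidence, but we need its exact second-moment growth on rare trajectories.

**Causal Inference.** The closest work is Guo et al. (2022). We borrow their error decomposition and their use of the previous observation as an instrument, which we apply conditionally on the earlier history. Lu et al. (2022) allow the behavior policy to see the latent state. Ours sees only the history.

**Offline RL.** Other guarantees for partially observable problems assume coverage of whole trajectories (Huang et al., 2023) or of beliefs (Zhang & Jiang, 2025). Our Lemma 5.2 converts latent-state coverage into a form of belief coverage, with the optimal exponent. Hu & Wager (2021) obtain evaluation rates that balance mixing against action overlap. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for evaluation under multi-step revealing. Like these two papers, we use actions that either preserve or overwrite a hidden bit.

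**Statistical Tools.** Pessimism over a likelihood confidence region and its concentration analysis are standard (Uehara & Sun, 2021; Liu et al., 2022). We also use the garbling argument of Blackwell (1953) and the change of measure of Wald (1947).

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and we set $0/0=0$. For a nonnegative measure $\alpha$, its mass is $|\alpha|$, and $\langle\alpha,f\rangle=\sum_s\alpha(s)f(s)$. The norm $\|U\|_{1\mapsto1}$ is the largest $\ell^1$ norm of a column of $U$. Throughout, $L=\lceil\log_2(4C)\rceil$.

## 2. Preliminary

A POMDP has a horizon $H$, finite spaces $\mathcal S,\mathcal O,\mathcal A$ and known rewards $r_h(o,a)\in[0,1]$. Its parameter $\theta$ consists of an initial distribution, transitions $\mathcal T_h^\theta(s'|s,a)$ and emissions $\mathcal E_h^\theta(o|s)$. We drop the superscript for the true parameter $\theta^*$.

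Let $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. A policy draws $a_h$ given $(\tau_{h-1},o_h)$. Its expected total reward is $\mathcal J(\theta,\pi)$, and $\mu_h^\pi$ is the law of $s_h$ under $\pi$ and $\theta^*$. For an optimal policy $\pi^*$, define

$$\operatorname{Regret}(\pi)=\mathcal J(\theta^*,\pi^*)-\mathcal J(\theta^*,\pi).$$

The learner receives $N$ independent episodes of a behavior policy $\bar\pi$. We write $P_\theta$ for the law of $\tau_H$ under $\bar\pi$ and $\theta$.

**Assumption 2.1 (Coverage).** For some $\rho\in(0,1/2]$ and $C\ge2$:

1. the policy $\bar\pi$ gives every action probability at least $\rho$ after every history;
2. $\mu_h^{\pi^*}(s)\le C\mu_h^{\bar\pi}(s)$ for all $h$ and $s$.

This is Assumption 4.4 of Guo et al. (2022), with the action condition in the pointwise form used in their §C.1.

### 2.1. Undercompleteness and Sensor Error

**Assumption 2.2 (Undercompleteness).** The learner knows a class $\Theta\ni\theta^*$ whose members are $\gamma$-undercomplete. That is, for each $\theta\in\Theta$ and $h$, there is a matrix $U_h^\theta$ with $U_h^\theta\mathcal E_h^\theta=I$ and $\|U_h^\theta\|_{1\mapsto1}\le\gamma$.

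We measure the quality of a sensor through a randomized decoder that may abstain.

**Definition 2.3.** Let $0<v<1/2\le u<1$. A POMDP is *$(u,v)$-decodable* if, for each $h$, there are numbers $D_h(s|o)\ge0$ with $\sum_sD_h(s|o)\le1$ such that every state $s$ satisfies

$$\sum_o\mathcal E_h(o|s)D_h(s|o)\ge u,\qquad \sum_o\sum_{s'\ne s}\mathcal E_h(o|s)D_h(s'|o)\le v.$$

It is *$\eta$-noisy* if it is $(1-\eta,\eta)$-decodable.

The learner need not know the decoder. The two notions of sensor quality are related as follows.

**Lemma 2.4.** *A $(u,v)$-decodable POMDP is $1/(u-v)$-undercomplete. For $1<\gamma\le2$, a $\gamma$-undercomplete POMDP is $\big(1/\gamma,(\gamma-1)/(2\gamma)\big)$-decodable.*

The proof is in §A.

## 3. Algorithm and Hard Instance

### 3.1. General Framework

Let $M$ bound the size of a family of nonnegative functions on trajectories, each of mass at most $1+1/N$, such that every $P_\theta$ with $\theta\in\Theta$ lies below one of them. For a finite class, we can take $M=|\Theta|$. For any class, §D shows that we can take

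$$\log M=H\big(|\mathcal S|^2|\mathcal A|+|\mathcal S||\mathcal O|\big)\log\big(1+4HN\max\{|\mathcal S|,|\mathcal O|\}\big).\tag{3.1}$$

Fix $\delta\in(0,1)$ and put $\iota=\log(2eM/\delta)$. With $\ell(\theta)=\sum_{i=1}^N\log P_\theta(\tau_H^i)$, the algorithm computes

$$\widehat\Theta=\Big\{\theta\in\Theta:\ell(\theta)\ge\sup_\Theta\ell-\iota\Big\},\qquad \widehat\pi\in\operatorname*{argmax}_\pi\inf_{\theta\in\widehat\Theta}\mathcal J(\theta,\pi).\tag{3.2}$$

The action probabilities cancel in differences of $\ell$. Hence (3.2) uses neither $\bar\pi$ nor the values of $C,\rho,u,v$. We make no claim about its running time.

### 3.2. Hard Instance

Fix $\eta\in(0,1/2)$, $\epsilon\in(0,1/4]$ and $p=1/C$. For $\sigma\in\{-1,0,1\}$, define $\theta_\sigma$ on $\mathcal S=\mathcal O=\mathcal A=\{0,1\}$ as follows.

- The initial state is $s_1=1$.
- At steps $h\le H-2$, action 1 *keeps* the state. Action 0 *resets* it to a fresh Bernoulli$(p)$ bit.
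- The last state $s_H$ equals 1 with probability $\frac12+\sigma\epsilon\,s_{H-1}(2a_{H-1}-1)$.
- For $h<H$, the observation is the state flipped with probability $\eta$. At the last step, $o_H=s_H$.
- The only reward is $r_H=o_H$.

The behavior policy ignores the history. It keeps with probability $\rho$ at steps $h\le H-2$ and is uniform at the last two steps.

These models are $\eta$-noisy. With one-hot features, they are linear POMDPs in the sense of Guo et al. (2022), with $\gamma=1/(1-2\eta)$. Every policy has value

$$\mathcal J(\theta_\sigma,\pi)=\tfrac12+\sigma\epsilon\,\mathbb E_\pi[s_{H-1}(2a_{H-1}-1)],\tag{3.3}$$

where the expectation does not depend on $\sigma$.

For $\sigma=\pm1$, it is optimal to keep throughout and then choose $2a_{H-1}-1=\sigma$. This policy stays in state 1 before step $H$, and $\mu_h^{\bar\pi}(1)\ge p$ at those steps. Moreover, $\mu_H^{\bar\pi}$ is uniform. Thus Assumption 2.1 holds.

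## 4. Theory

Both bounds are governed by one function, which we introduce in §4.1. The main results follow in §4.2.

### 4.1. Posterior Second Moment

Fix $u,v$ as in Definition 2.3. Let $\mathsf P_n$ and $\mathsf Q_n$ be the laws of $n$ independent Bernoulli$(u)$ and Bernoulli$(v)$ bits, respectively. For $x,y\ge0$, define

$$\Psi_n(x,y)=\sum_{\omega\in\{0,1\}^n}\frac{(x\mathsf P_n(\omega))^2}{x\mathsf P_n(\omega)+y\mathsf Q_n(\omega)}.$$

Suppose a Bernoulli$(p)$ bit is read $n$ times, with law $\mathsf P_n$ if it is 1 and $\mathsf Q_n$ if it is 0. Then $\Psi_n(p,1-p)$ is the second moment of the posterior probability that the bit is 1. Splitting on the first reading gives

$$\Psi_n(x,y)=\Psi_{n-1}(ux,vy)+\Psi_{n-1}((1-u)x,(1-v)y).\tag{4.1}$$

**Lemma 4.1.** *The following hold.*

*(a) $\Psi_n$ is positively homogeneous, subadditive, nondecreasing in $x$ and nonincreasing in $y$. Also, $\Psi_n(x,y)\le x$.*

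*(b) $\Psi_n(x+c,y+c)\ge\Psi_n(x,y)$ for $c\ge0$.*

*(c) If $n\ge1$, $u'\in[u,1]$ and $v'\in[0,v]$, then*
$$\Psi_{n-1}(u'x,v'y)+\Psi_{n-1}((1-u')x,(1-v')y)\ge\Psi_n(x,y).$$

The proof is in §B.1. Next, let

$$g(k)=u^kv^{1-k}+(1-u)^k(1-v)^{1-k},\qquad \kappa(u,v)=\max\{k\in[1,2]:\rho\,g(k)\le1\}.$$

The function $g$ is convex, with $g(1)=1$ and $g'(1)>0$. For $(u,v)=(1-\eta,\eta)$,

$$g(k)=2\sqrt{\eta(1-\eta)}\,\cosh\Big(\big(k-\tfrac12\big)\log\frac{1-\eta}{\eta}\Big),$$

which gives the formula in the abstract. In this case $g(2)=1/(\eta(1-\eta))-3$, so

$$\kappa(1-\eta,\eta)=2\quad\Longleftrightarrow\quad\eta(1-\eta)\ge\frac{\rho}{1+3\rho}.\tag{4.2}$$

The next lemma weighs the benefit of $n$ readings against the probability $\rho^n$ of $n$ prescribed actions.

**Lemma 4.2.** *Let $\kappa=\kappa(u,v)$.*

*(a) For all $n\ge0$ and $x,y>0$, we have $\rho^n\Psi_n(x,y)\le x^\kappa y^{1-\kappa}$.*

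*(b) If $\kappa<2$, some $n\in[L]$ satisfies $\rho^n\Psi_n(1/C,1)\ge\rho C^{-\kappa}/(8L)$.*

The proof is in §B.2.

### 4.2. Main Theorems

**Theorem 4.3 (Lower bound).** *Let $\eta\in(0,1/2)$, $\rho\in(0,1/2]$, $C\ge2$, $H\ge2+2\log_2C$ and $N\ge1$. Put $\kappa=\kappa(1-\eta,\eta)$. There is a choice of $\epsilon$ in §3.2 for which every learner, even one that knows everything except $\sigma$, satisfies*

$$\max_{\sigma=\pm1}\mathbb E_{\theta_\sigma}[\operatorname{Regret}(\widehat\pi)]\ge\frac1{20}\min\left\{1,\sqrt{\frac{\rho\,C^\kappa}{LN}}\right\}.$$

**Theorem 4.4 (Upper bound).** *Suppose the spaces are finite, Assumptions 2.1 and 2.2 hold, and $\theta^*$ is $(u,v)$-decodable. Put $\kappa=\kappa(u,v)$. With probability at least $1-\delta$, the policy (3.2) satisfies*

$$\operatorname{Regret}(\widehat\pi)\le384\,H^2\gamma^2\rho^{-5/2}L\sqrt{\frac{C^\kappa\,\iota}{N}}.$$

*Without decodability, the same bound holds with $\kappa=2$.*

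The sizes of the spaces enter this bound only through $\iota$.

To compare the two theorems, fix $\rho$ and a class of finite POMDPs. Define its *coverage exponent* as the infimum of those $k$ for which some learner has expected regret at most

$$\operatorname{poly}(H,|\mathcal S|,|\mathcal O|,|\mathcal A|,\log N)\sqrt{C^k/N}$$

throughout the class, whenever Assumption 2.1 holds. The polynomial may depend on $\rho$ and on the class.

**Corollary 4.5.** *(a) The coverage exponent of $\eta$-noisy POMDPs is exactly $\kappa(1-\eta,\eta)$.*

*(b) Let $\gamma>1$ and $\eta=(\gamma-1)/(2\gamma)$. The coverage exponent $\kappa^*_\gamma$ of $\gamma$-undercomplete POMDPs lies in $[\kappa(1-\eta,\eta),2]$. If $\gamma\le2$, it is at most $\kappa(1-2\eta,\eta)$. In particular,*

$$\kappa^*_\gamma=2\ \text{ if }\ \gamma^2\ge\frac{1+3\rho}{1-\rho},\qquad\quad \kappa^*_\gamma=1+\frac{\log(1/\rho)+O(\eta)}{\log(1/\eta)}\ \text{ as }\gamma\downarrow1.$$

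The proof is in §B.3. Take $\rho=1/2$, for example. The power of $C$ in Theorem 4.6 of Guo et al. (2022) is then optimal for $\gamma\ge\sqrt5$. On finite spaces, it can be improved for every $\gamma<5/3$. At $\gamma=1.25$, the coverage exponent lies between 1.35 and 1.42. We do not determine $\kappa_\gamma^*$ exactly for $1<\gamma<\sqrt5$.

The improvement requires a different use of the data. Call a learner a *$w$-window learner* if, for each $h$, it sees only the unordered collection of the $N$ segments $(o_t,a_t)_{h\le t\le\min\{h+w-1,H\}}$. On our hard instance, the logged action probabilities are functions of the actions. The algorithm of Guo et al. (2022) is therefore a 3-window learner there.

**Theorem 4.6 (Bounded windows).** *Let $\eta\in(0,1/2)$, $\rho\in(0,1/2]$, $C\ge2$, $w\ge2$, $H\ge w+\log_2C$ and $N\ge1$. There is a choice of $\epsilon$ in §3.2 for which every $w$-window learner satisfies*

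$$\max_{\sigma=\pm1}\mathbb E_{\theta_\sigma}[\operatorname{Regret}(\widehat\pi)]\ge\frac{\eta^w}{16}\min\left\{1,\frac C{\sqrt N}\right\}.$$

The proof is in §B.4. For fixed $\eta$, any smaller power of $C$ thus requires windows of length $\Omega(\log C)$.

## 5. Proof of Theorems 4.3 and 4.4

We start with the lower bound, which rests on a two-point argument.

**Lemma 5.1.** *Let $\mathbb P_\sigma$ be the law of the learner's input under $\theta_\sigma$. If $\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_0)\le1/8$ for $\sigma=\pm1$, then the expected regret is at least $\epsilon/2$ for one of these signs.*

*Proof.* By (3.3), the two regrets of any policy are nonnegative and sum to $2\epsilon$. Pinsker's inequality and the triangle inequality give $\operatorname{TV}(\mathbb P_1,\mathbb P_{-1})\le1/2$. The two expected regrets therefore sum to at least $2\epsilon(1-1/2)$. □

*Proof of Theorem 4.3.* The law of $\tau_{H-1}$ does not depend on $\sigma$. Let $b=\mathbb P(s_{H-1}=1\mid\tau_{H-1})$. Given $\tau_{H-1}$, the bit $o_H$ has mean $\frac12+\sigma\epsilon b(2a_{H-1}-1)$. Bounding KL by the $\chi^2$ divergence gives

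$$\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_0)\le4N\epsilon^2\,\mathbb E[b^2].$$

For $n\in[H-2]$, the last reset occurs at step $H-1-n$ with probability $(1-\rho)\rho^{n-1}$. On that event, a fresh Bernoulli$(p)$ bit has been read $n$ times. Hence

$$\mathbb E[b^2]=\rho^{H-2}+\sum_{n=1}^{H-2}(1-\rho)\rho^{n-1}\Psi_n(p,1-p).$$

The first term is at most $p^2$. By Lemma 4.2(a), each term with $n\le L$ is at most $2p^\kappa/\rho$. The terms with $n>L$ sum to at most $\rho^Lp\le p^2$. Therefore $\mathbb E[b^2]\le3Lp^\kappa/\rho$.

Choose $\epsilon=\frac1{10}\min\{1,\sqrt{\rho C^\kappa/(LN)}\}$. The divergence is then at most $0.12$, and Lemma 5.1 finishes the proof. □

For the upper bound, we show that no decodable POMDP hides a covered state much better than this example does. The following lemma is the central step.

**Lemma 5.2 (From latent coverage to observable coverage).** *Suppose Assumption 2.1 holds and $\theta^*$ is $(u,v)$-decodable, and put $\kappa=\kappa(u,v)$. For $h\in[H]$ and $f:\mathcal S\to[0,\infty)$, let $Z=\mathbb E[f(s_h)\mid\tau_{h-1}]$. Then*

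$$\mathbb E_{\pi^*}[f(s_h)]\le16L\rho^{-1/2}C^{\kappa/2}\sqrt{\mathbb E_{\bar\pi}[Z^2]}.$$

*Without decodability, the same holds with $\kappa=2$.*

Here $Z$ is a function of $\tau_{h-1}$ that does not depend on the policy. The proof is in §C.1. We apply this lemma to the model errors described next. Write $d(\theta)=\|\sqrt{P_\theta}-\sqrt{P_{\theta^*}}\|_2$.

**Lemma 5.3 (Step-wise error).** *Suppose Assumptions 2.1 and 2.2 hold, and let $\theta\in\Theta$. Let $s_{-1},s_0$ be constant dummy states. There are nonnegative functions $f_{-1},\dots,f_{H-1}$ such that*

$$|\mathcal J(\theta^*,\pi^*)-\mathcal J(\theta,\pi^*)|\le H\sum_{h=-1}^{H-1}\mathbb E_{\pi^*}[f_h(s_h)],$$

*and $Z_h=\mathbb E[f_h(s_h)\mid\tau_{h-1}]$ satisfies $\sqrt{\mathbb E_{\bar\pi}[Z_h^2]}\le4\gamma^2\rho^{-2}d(\theta)$.*

The proof is in §C.2.

**Lemma 5.4 (Confidence region).** *With probability at least $1-\delta$, we have $\theta^*\in\widehat\Theta$ and $d(\theta)\le3\sqrt{\iota/N}$ for all $\theta\in\widehat\Theta$.*

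The proof is in §D.

*Proof of Theorem 4.4.* On the event of Lemma 5.4, pessimism gives

$$\operatorname{Regret}(\widehat\pi)\le\sup_{\theta\in\widehat\Theta}\big\{\mathcal J(\theta^*,\pi^*)-\mathcal J(\theta,\pi^*)\big\}.$$

Apply Lemma 5.2 to each of the $H+1\le2H$ terms in Lemma 5.3. Its inequality is trivial at the two dummy states. We obtain

$$\operatorname{Regret}(\widehat\pi)\le2H^2\cdot16L\rho^{-1/2}C^{\kappa/2}\cdot4\gamma^2\rho^{-2}\cdot3\sqrt{\iota/N}.\qquad\square$$

## A. Undercompleteness and Sensor Error

*Proof of Lemma 2.4.* Fix a step and omit its index. A decoder satisfies $\|I-D\mathcal E\|_{1\mapsto1}\le1-u+v<1$. By the Neumann series, $U=(D\mathcal E)^{-1}D$ is a left inverse of $\mathcal E$ with norm at most $1/(u-v)$.

Conversely, given $U$, set $D(s|o)=U(s,o)_+/\gamma$. Since $\sum_oU(s,o)\mathcal E(o|s)=1$, the state $s$ is decoded correctly with probability at least $1/\gamma$. For $s'\ne s$, we have $\sum_oU(s',o)\mathcal E(o|s)=0$, so the positive and negative parts of this sum are equal. The probability of a wrong answer is therefore

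$$\frac1{2\gamma}\sum_o\mathcal E(o|s)\sum_{s'\ne s}|U(s',o)|\le\frac1{2\gamma}\sum_o\mathcal E(o|s)\big(\gamma-|U(s,o)|\big)\le\frac{\gamma-1}{2\gamma}.\qquad\square$$

## B. Missing Proofs in §4

In §B.1 and §B.2, write $r=x\mathsf P_n/(x\mathsf P_n+y\mathsf Q_n)$, so that $\Psi_n=x\sum_\omega\mathsf P_nr$.

### B.1. Proof of Lemma 4.1

(a) On the nonnegative quadrant, $a^2/(a+b)$ is convex and homogeneous, hence subadditive. It is nondecreasing in $a$, nonincreasing in $b$, and at most $a$. Sum over $\omega$.

(b) For $x,y>0$,

$$(\partial_x+\partial_y)\Psi_n=\sum_\omega\big[\mathsf P_n(2r-r^2)-\mathsf Q_nr^2\big]\ge\sum_\omega(\mathsf P_n-\mathsf Q_n)r^2.$$

Let $r_0=x/(x+y)$. The last sum equals $\sum_\omega(\mathsf P_n-\mathsf Q_n)(r^2-r_0^2)$, and the two factors in each term have the same sign. Boundary cases follow by continuity.

(c) The affine map $j$ with $j(v')=v$ and $j(u')=u$ has slope in $(0,1]$. Consequently, $j(0)\ge v-v'\ge0$ and $j(1)\le u+1-u'\le1$. Put $z_1=(u'x,v'y)$ and $z_0=(x,y)-z_1$. Then

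$$j(1)z_1+j(0)z_0=(ux,vy),$$
$$(1-j(1))z_1+(1-j(0))z_0=((1-u)x,(1-v)y).$$

Apply homogeneity and subadditivity of $\Psi_{n-1}$ to both identities, add the results, and use (4.1). □

### B.2. Proof of Lemma 4.2

(a) Since $0\le\kappa-1\le1$,

$$r\le\min\{1,x\mathsf P_n/(y\mathsf Q_n)\}\le\big(x\mathsf P_n/(y\mathsf Q_n)\big)^{\kappa-1}.$$

Thus $\Psi_n\le x^\kappa y^{1-\kappa}g(\kappa)^n$, and $\rho g(\kappa)\le1$.

(b) Here $\rho g(\kappa)=1$. Let $\mathsf P$ be the law of an infinite Bernoulli$(u)$ sequence. Set $\Lambda_n=\mathsf P_n/\mathsf Q_n$ and $\nu=\inf\{n\ge1:\Lambda_n\ge C\}$.

The densities $\rho^n\Lambda_n^{\kappa-1}$ with respect to $\mathsf P$ define another i.i.d. law $\widetilde{\mathsf P}$. Under this law, $\log\Lambda_n$ has drift $\rho g'(\kappa)>0$, so $\nu$ is almost surely finite. Moreover, $\Lambda_\nu\le Cu/v$ and $(u/v)^{\kappa-1}\le g(\kappa)/u\le2/\rho$. It follows that

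$$\sum_{n\ge1}\rho^n\,\mathsf P(\nu=n)=\widetilde{\mathbb E}[\Lambda_\nu^{1-\kappa}]\ge\frac\rho2C^{1-\kappa}.$$

The terms with $n>L$ sum to at most $\rho^{L+1}\le\rho/(4C)\le\rho C^{1-\kappa}/4$. Hence some $n\in[L]$ has

$$\rho^n\mathsf P(\nu=n)\ge\frac{\rho C^{1-\kappa}}{4L}.$$

At $(x,y)=(1/C,1)$, we have $r\ge1/2$ on $\{\nu=n\}$. Therefore $\Psi_n(1/C,1)\ge\mathsf P(\nu=n)/(2C)$, which proves the claim. □

### B.3. Proof of Corollary 4.5

For the lower bounds, take $H=\lceil2+2\log_2C\rceil$ and $N=\lceil C^2\rceil$ in Theorem 4.3, and let $C\to\infty$. The permitted polynomial and $L$ are both polylogarithmic in $C$. The instances are $\eta$-noisy and, by Lemma 2.4, $1/(1-2\eta)$-undercomplete.

For the upper bounds, let $\Theta$ be the whole class on the given spaces. Apply Theorem 4.4 with Lemma 2.4, (3.1) and $\delta=1/(2N)$. The failure event adds at most $H/N$ to the expected regret, and $L=C^{o(1)}$.

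The threshold follows from (4.2) and $4\eta(1-\eta)=1-\gamma^{-2}$. Finally, for $v=\eta$ and $u\in\{1-\eta,1-2\eta\}$, we have $g(k)=\eta^{1-k}(1+O(\eta))$ uniformly on $[1,2]$. Solving $\rho g(k)=1$ gives the same expansion for both bounds. □

### B.4. Proof of Theorem 4.6

Group the episodes into cells according to the segment $c=(o_t,a_t)_{H-w+1\le t\le H-1}$. There are at most $4^{w-1}$ cells. Give the learner all histories $\tau_{H-1}^i$ and, for each cell, the number $Y_c$ of its episodes with $o_H=1$. Since $a_H$ is an independent fair coin, a $w$-window learner's input can be simulated from this information.

Condition on the histories, whose law does not depend on $\sigma$. The counts $Y_c$ are then independent. Consider a cell with $n\ge1$ episodes, and let $b_i$ be the posterior from the proof of Theorem 4.3. The signs $\xi_i=2o_H^i-1$ have means $\zeta_i=2\sigma\epsilon b_i(2a_{H-1}^i-1)$. These means have a common sign within the cell.

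The likelihood ratio of $Y_c$ with respect to $\theta_0$ is the average of $\prod_i(1+\zeta_i\xi_i)$ over permutations of the $\xi_i$. It equals

$$\sum_{j=0}^ne_j\sum_{|I|=j}\prod_{i\in I}\xi_i,\qquad\text{where}\quad e_j=\binom nj^{-1}\sum_{|I|=j}\prod_{i\in I}\zeta_i.$$

Maclaurin's inequality gives $|e_j|\le|e_1|^j$. By orthogonality, the second moment of this ratio under $\theta_0$ is $\sum_j\binom nje_j^2\le(1+e_1^2)^n$. The KL divergence is at most the logarithm of the second moment. The cell therefore contributes at most

$$ne_1^2=\frac{4\epsilon^2}n\Big(\sum_ib_i\Big)^2.$$

Given only the cell labels, the $b_i$ are independent, with variance at most 1 and mean $b_c=\mathbb P(s_{H-1}=1\mid c)$. The expected contribution is thus at most $4\epsilon^2(nb_c^2+1)$.

Given the actions in $c$, the probability of $s_{H-1}=1$ is at most $p+\rho^{H-w}\le2p$. Each observation string in $c$ has conditional probability at least $\eta^{w-1}$. Hence $b_c\le2p\eta^{1-w}\le p\eta^{-w}$. Summing over cells gives

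$$\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_0)\le4\epsilon^2\big(Np^2\eta^{-2w}+4^{w-1}\big)\le4\epsilon^2\eta^{-2w}(Np^2+1).$$

Choose $\epsilon=(\eta^w/8)\min\{1,C/\sqrt N\}$ and apply Lemma 5.1. □

## C. Proofs for Lemmas in §5

### C.1. Proof of Lemma 5.2

Let $m=\mathbb E_{\pi^*}[f(s_h)]$. Coverage gives $m\le C\,\mathbb E_{\bar\pi}[Z]$, which proves the claim for $\kappa=2$ without a decoder.

Suppose $\kappa<2$, and take $n$ from Lemma 4.2(b). If $n\ge h$, then

$$m^2\le\mathbb E_{\pi^*}[Z^2]\le\rho^{-n}\mathbb E_{\bar\pi}[Z^2].$$

Since $\Psi_n(1/C,1)\le1$, we have $\rho^{-n}\le8LC^\kappa/\rho$, and the claim follows.

From now on, let $k=h-n\ge1$. The case $m=0$ is trivial, so rescale $f$ to make $m=4$.

**Step 1: a control problem for the second moment.** For a nonnegative measure $\alpha$ on the states at step $t$, write

$$\alpha_{o,a}(s')=\sum_s\alpha(s)\mathcal E_t(o|s)\mathcal T_t(s'|s,a).$$

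Define

$$W_h(\alpha)=\frac{\langle\alpha,f\rangle^2}{|\alpha|},\qquad W_t(\alpha)=\sum_o\max_aW_{t+1}(\alpha_{o,a})\quad(k\le t<h).$$

Let $\pi'$ follow $\bar\pi$ before step $k$. From then on, it plays the maximizing actions in this recursion, started at $\alpha=\mu_k^{\bar\pi}$. The measure reached along $o_{k:h-1}$ is $s\mapsto\mathbb P_{\pi'}(o_{k:h-1},s_h=s)$. By Jensen's inequality and action coverage,

$$W_k(\mu_k^{\bar\pi})=\mathbb E_{\pi'}\Big[\big(\mathbb E_{\pi'}[f(s_h)\mid o_{k:h-1}]\big)^2\Big]\le\mathbb E_{\pi'}[Z^2]\le\rho^{-n}\,\mathbb E_{\bar\pi}[Z^2].\tag{C.1}$$

**Step 2: value above a moving threshold.** Write $T_{t,a}F(s)=\sum_{s'}\mathcal T_t(s'|s,a)F(s')$. Set $\mathcal F_h=\{f\}$. For $t<h$, let $\mathcal F_t$ be the finite set of functions

$$F(s)=\sum_o\mathcal E_t(o|s)\,T_{t,a_o}F_o(s),\qquad a_o\in\mathcal A,\quad F_o\in\mathcal F_{t+1}.\tag{C.2}$$

These are the functions $\mathbb E[f(s_h)\mid s_t=s]$ of the deterministic policies that start at step $t$. Each is bounded above by

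$$F_t^*(s)=\max_{a\in\mathcal A,\ F'\in\mathcal F_{t+1}}T_{t,a}F'(s).$$

Define

$$\lambda_t=\frac{h-t}n,\qquad X_t(\alpha)=2n\max_{F\in\mathcal F_t}\langle\alpha,(F-\lambda_t)_+\rangle.$$

We claim that, for all $k\le t\le h$ and all $\alpha$,

$$4n^2W_t(\alpha)\ge\Psi_{h-t}\big(X_t(\alpha),|\alpha|\big).\tag{C.3}$$

At $t=h$, this follows from $\Psi_0(x,y)\le x^2/y$.

**Step 3: the induction.** Assume (C.3) at step $t+1$. Put $X=X_t(\alpha)$, $y=|\alpha|$ and $\Psi=\Psi_{h-t-1}$. We may assume $X>0$.

Let $F$ attain the maximum defining $X$, and put $B=\{s:F(s)>\lambda_t\}$ and $\beta=\alpha(B)$. Since $\lambda_t-\lambda_{t+1}=1/n$,

$$2n\sum_{s\in B}\alpha(s)\big(F(s)-\lambda_{t+1}\big)=X+2\beta.\tag{C.4}$$

For each observation, let $X_o=\max_aX_{t+1}(\alpha_{o,a})$ and $y_o=\sum_s\alpha(s)\mathcal E_t(o|s)$. Note that $y_o=|\alpha_{o,a}|$ for every $a$. By Jensen's inequality, every $a\in\mathcal A$ and $F'\in\mathcal F_{t+1}$ satisfy

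$$X_o\ge2n\sum_s\alpha(s)\mathcal E_t(o|s)\big(T_{t,a}F'(s)-\lambda_{t+1}\big)_+.\tag{C.5}$$

We use (C.5) in two ways. First, insert the pair $(a_o,F_o)$ from the representation (C.2) of $F$. Restrict the sum to $B$, drop the positive part and sum over $o$. By (C.4),

$$\sum_oX_o\ge X+2\beta.\tag{C.6}$$

Second, fix $s\in B$, insert a pair attaining $F_t^*(s)\ge F(s)$, and keep only the term of $s$. This gives

$$X_o\ge2n\,\alpha(s)\mathcal E_t(o|s)\big(F(s)-\lambda_{t+1}\big).\tag{C.7}$$

Let $q(o)=\sum_{s\in B}D_t(s|o)\in[0,1]$ be the probability that the decoder reports a state in $B$. Define

$$(X^+,y^+)=\sum_oq(o)(X_o,y_o),\qquad(X^-,y^-)=\sum_o(1-q(o))(X_o,y_o).$$

Multiply (C.7) by $D_t(s|o)$ and sum over $s\in B$ and $o$. By (C.4) and $u\ge1/2$,

$$X^+\ge u(X+2\beta)\ge uX+\beta.$$

Thus $x=\min\{X^+-\beta,X\}$ lies in $[uX,X]$. By (C.6) and $X^-\ge0$, we also have $X^-\ge X-x$.

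Let $z$ be the contribution to $y^+$ from states outside $B$. Each such contribution comes from a wrong answer of the decoder, so $z\le vy$. Also, $y^+\le z+\beta$ and $y^-\le y-z$.

The induction hypothesis and Lemma 4.1 now give

$$\begin{aligned}4n^2W_t(\alpha)&\ge\sum_o\Psi(X_o,y_o)\\&\ge\Psi(X^+,y^+)+\Psi(X^-,y^-)&&\text{by (a)}\\&\ge\Psi(x+\beta,z+\beta)+\Psi(X-x,y-z)&&\text{by (a)}\\&\ge\Psi(x,z)+\Psi(X-x,y-z)&&\text{by (b)}\\&\ge\Psi_{h-t}(X,y)&&\text{by (c)}.\end{aligned}$$

This proves (C.3).

**Step 4: the initial value.** Given $\tau_{k-1}$, the remainder of $\pi^*$ is a mixture of deterministic policies that start at step $k$. Hence $\langle\mu_k^{\pi^*},F_k^*\rangle\ge m=4$.

Consider the policy that decodes a state $\hat s$ from $o_k$ and then follows a pair attaining $F_k^*(\hat s)$. It acts arbitrarily if the decoder abstains. Since $f\ge0$, its value from $s$ is at least $uF_k^*(s)$. This value function is a convex combination of members of $\mathcal F_k$. Some $F\in\mathcal F_k$ therefore has $\langle\mu_k^{\pi^*},F\rangle\ge2$.

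Since $\lambda_k=1$, latent-state coverage gives

$$X_k(\mu_k^{\bar\pi})\ge\frac{2n}C\langle\mu_k^{\pi^*},(F-1)_+\rangle\ge\frac{2n}C.$$

By Lemma 4.1(a), $\Psi_n(2n/C,1)\ge\Psi_n(2n/C,2n)=2n\Psi_n(1/C,1)$. Combining (C.1), (C.3) and Lemma 4.2(b), we get

$$\mathbb E_{\bar\pi}[Z^2]\ge\frac{\rho^n\Psi_n(1/C,1)}{2n}\ge\frac{\rho\,C^{-\kappa}}{16L^2}=\frac{\rho\,m^2}{256L^2C^\kappa}.\qquad\square$$

### C.2. Proof of Lemma 5.3

Add steps $-1$, $0$ and $H+1$, each with one state, one observation and no reward. Actions at these steps have no effect, and $\bar\pi$ chooses them uniformly. This changes neither the values nor $d(\theta)$.

**Decomposition.** Let $Q_h(\tau_{h-1},s)\in[0,H]$ be the expected total reward when the history $\tau_{h-1}$ is continued under $\pi^*$ and $\theta$ from $s_h=s$. This total includes the rewards already in the history. Following Guo et al. (2022), set

$$V_h(\tau_{h-1},o)=\sum_sQ_h(\tau_{h-1},s)U_h^\theta(s,o),\qquad I_h=\mathbb E_{\theta^*,\pi^*}[V_h(\tau_{h-1},o_h)].$$

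Then $I_0=\mathcal J(\theta,\pi^*)$ and $I_{H+1}=\mathcal J(\theta^*,\pi^*)$.

Fix $0\le h\le H$. For an action $a'$, define a linear map on arrays $K\in\mathbb R^{\mathcal O\times\mathcal O}$ by

$$\begin{aligned}(\Delta_{a'}K)(o,s')={}&\sum_{o'}U_{h+1}^\theta(s',o')K(o,o')\\&-\sum_s\mathcal E_h^\theta(o|s)\mathcal T_h^\theta(s'|s,a')\sum_{\tilde o,o'}U_h^\theta(s,\tilde o)K(\tilde o,o').\end{aligned}$$

We have $\|\Delta_{a'}K\|_1\le2\gamma\|K\|_1$. Suppose $K$ is the joint measure of $(o_h,o_{h+1})$ under $\theta$ and action $a'$, started from any measure on $s_h$. Then both terms equal the joint measure of $(o_h,s_{h+1})$, so $\Delta_{a'}K=0$.

Let $K_{s,a,a'}$ be the true law of $(o_h,o_{h+1})$ when $s_{h-1}=s$ and the actions $(a_{h-1},a_h)=(a,a')$ are forced. Define

$$f_{h-1}(s)=\sum_{a,a'}\|\Delta_{a'}K_{s,a,a'}\|_1.$$

Condition on $s_{h-1}=s$ and on a history $\tau_{h-1}=\tau$ whose last action is $a$. Expanding $Q_h$ by one step shows that the conditional expectation of $V_{h+1}-V_h$ is

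$$\sum_{a',o,s'}\pi^*(a'|\tau,o)\,Q_{h+1}((\tau,o,a'),s')\,(\Delta_{a'}K_{s,a,a'})(o,s').$$

Its absolute value is at most $Hf_{h-1}(s)$. Taking expectations and summing over $h$ proves the first claim.

**The instrument.** Fix a history $\tau=\tau_{h-2}$ of positive probability, and let $b(s)=\mathbb P_{\theta^*}(s_{h-1}=s\mid\tau)$. Let $R^\theta_{a,a'}$ be the law of $(o_{h-1},o_h,o_{h+1})$ under $\theta$ given $\tau$, with the actions $a,a'$ forced. If $\tau$ is impossible under $\theta$, define all its conditional laws from an arbitrary belief.

With forced actions, $o_{h-1}$ is independent of the later observations given $s_{h-1}$. Therefore

$$b(s)K_{s,a,a'}=\sum_{\tilde o}U_{h-1}^{\theta^*}(s,\tilde o)\,R^{\theta^*}_{a,a'}(\tilde o,\cdot,\cdot).$$

Also, $\Delta_{a'}R^\theta_{a,a'}(\tilde o,\cdot,\cdot)=0$ for every $\tilde o$. Consequently,

$$\begin{aligned}Z_{h-1}=\sum_sb(s)f_{h-1}(s)&\le2\gamma^2\sum_{a,a'}\|R^{\theta^*}_{a,a'}-R^\theta_{a,a'}\|_1\\&\le2\gamma^2\rho^{-2}\|P_{\theta^*}(\cdot|\tau)-P_\theta(\cdot|\tau)\|_1.\end{aligned}$$

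The last step holds because the behavior policy multiplies both forced laws by the same two action probabilities, each at least $\rho$.

Let $A_\tau=\sum\sqrt{P_{\theta^*}(\cdot|\tau)P_\theta(\cdot|\tau)}$. By Cauchy–Schwarz, the square of the last norm is at most $4(1-A_\tau^2)$. On the other hand,

$$d(\theta)^2=\sum_\tau\Big[P_{\theta^*}(\tau)+P_\theta(\tau)-2A_\tau\sqrt{P_{\theta^*}(\tau)P_\theta(\tau)}\Big]\ge\sum_\tau P_{\theta^*}(\tau)(1-A_\tau^2).$$

Hence $\mathbb E_{\bar\pi}[Z_{h-1}^2]\le16\gamma^4\rho^{-4}d(\theta)^2$. □

## D. Auxiliary Results

*Proof of (3.1).* Round every initial, transition and emission probability up to a multiple of $1/j$, where $j=4HN\max\{|\mathcal S|,|\mathcal O|\}$. There are at most $H(|\mathcal S|^2|\mathcal A|+|\mathcal S||\mathcal O|)$ entries, each with $j+1$ possible values.

The trajectory weights computed from the rounded entries dominate $P_\theta$. A trajectory involves $2H$ rounded distributions, each of mass at most $1+1/(4HN)$. The total weight is therefore at most $e^{1/(2N)}\le1+1/N$. □

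*Proof of Lemma 5.4.* For each of the at most $M$ dominating functions $\bar P$, put

$$\Lambda=\prod_{i=1}^N\frac{\bar P(\tau_H^i)}{P_{\theta^*}(\tau_H^i)},\qquad A=\sum_\tau\sqrt{\bar P(\tau)P_{\theta^*}(\tau)}.$$

Then $\mathbb E[\Lambda]\le e$ and $\mathbb E[\sqrt\Lambda]=A^N$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $\bar P$ satisfies

$$\Lambda\le e^\iota\qquad\text{and}\qquad\sqrt\Lambda\le e^\iota A^N.$$

The first inequality gives $\theta^*\in\widehat\Theta$.

Now let $\theta\in\widehat\Theta$ and choose $\bar P\ge P_\theta$. Then $\Lambda\ge e^{-\iota}$, so the second inequality gives $1-A\le-\log A\le3\iota/(2N)$. Since $\iota\ge1$,

$$\|\sqrt{\bar P}-\sqrt{P_{\theta^*}}\|_2^2\le\frac{1+3\iota}N\le\frac{4\iota}N,\qquad\|\sqrt{\bar P}-\sqrt{P_\theta}\|_2^2\le\sum_\tau(\bar P-P_\theta)\le\frac\iota N.$$

The triangle inequality gives $d(\theta)\le3\sqrt{\iota/N}$. □
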